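\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{lemma-repeat}[1]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Lemma \ref{#1} }]\em }{\end{trivlist}}

\newcommand{\eps}{\varepsilon}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\begin{titlepage}
\title{Tight Degree-Dependent Bounds for Distributed\\ Nearly-Maximal Independent Set and Matching}
\author{Claude}
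\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number of rounds needed to compute an independent set that leaves each given node undominated with probability at most $\delta$, in arbitrarily large graphs of maximum degree $\Delta$. Let $L=\log\Delta/\log(1/\delta)$. For large $\Delta$ and every $1/\Delta\le\delta\le1/2$, the answer is $\Theta(\log\Delta/\log(2L))$. If moreover $\delta=\Delta^{-o(1)}$, it is $(1+o(1))\log\Delta/\log L$. The same bounds hold for computing a matching that leaves each given edge uncovered with probability at most $\delta$.

Our main contribution is the lower bound. It shows that the whole trade-off between time and failure probability obtained by Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman is optimal up to a constant factor. Its two endpoints are the $\Omega(\log\Delta/\log\log\Delta)$ bound of Kuhn, Moscibroda and Wattenhofer and the $\Omega(\log\Delta)$ bound of Khoury and Schild. The leading constant is attained by a simple \CONGEST{} algorithm.

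The lower bound follows from a single indistinguishability argument, so it also holds for quantum and non-signaling algorithms. The same construction shows that such algorithms need $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds to find a maximal independent set or a maximal matching of an $n$-node graph with constant probability. It also shows that $(2+\eps)$-approximate vertex cover obeys our trade-off lower bound with $\eps$ in place of $\delta$, for $1/\Delta\le\eps\le1/2$.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

We ask how quickly a distributed algorithm can settle one given node in the maximal independent set (MIS) problem, or one given edge in the maximal matching problem. The network is a graph with $n$ nodes and maximum degree at most $\Delta$, whose nodes exchange messages in synchronous rounds. Messages are unbounded in the \LOCAL{} model and have $O(\log n)$ bits in the \CONGEST{} model.

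A node \emph{survives} an independent set if neither it nor any neighbor is in the set. An edge \emph{survives} a matching if both of its endpoints are unmatched. An algorithm computes a \emph{$\delta$-nearly-maximal} independent set (matching) if it always outputs an independent set (matching), and each node (edge) survives with probability at most $\delta$. The number of rounds this takes is the \emph{local complexity} introduced by Ghaffari~\cite{Gha16}. We write $\log$ for the binary logarithm, and put
\[
L=\frac{\log\Delta}{\log(1/\delta)}.
\]
Table~\ref{tab:results} lists our bounds, and the next two subsections explain them.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}ccr@{}}
\toprule
Problem & Prev.\ lower bound & Our results & notes\\
\midrule
Nearly-maximal IS, matching & $\Omega\big(\frac{\log\Delta}{\log\log\Delta}+\log\frac1\delta\big)$ & $\Theta\big(\frac{\log\Delta}{\log (2L)}\big)$ & upper bound in \cite{BCGS17}\\
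Nearly-maximal IS, matching & as above & $(1+o(1))\frac{\log\Delta}{\log L}$ & $\delta=\Delta^{-o(1)}$\\
MIS, maximal matching & $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$ & $\Omega(\log\Delta)$ & bounded-error quantum\\
$(2+\delta)$-approx.\ vertex cover & $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$ & $\Omega\big(\frac{\log\Delta}{\log (2L)}\big)$ & rand.\ or quantum\\
\bottomrule
\end{tabular*}
\caption{Round complexities for large $\Delta$ and $1/\Delta\le\delta\le1/2$, when $n$ is large enough in terms of $\Delta$.}
\label{tab:results}
\end{table}

\subsection{Our Results, Part I: Lower Bounds}

\paragraph{The trade-off between time and failure probability.}
Ghaffari~\cite{Gha16} computes a $\delta$-nearly-maximal independent set in $O(\log\Delta+\log(1/\delta))$ rounds. Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman~\cite{BCGS17} add a parameter $K$ and obtain $O(\log\Delta/\log K+K^2\log(1/\delta))$ rounds. This is the engine of their time-optimal matching approximations. Choosing $K=\Theta(L^{1/3})$ gives $O(\log\Delta/\log(2L))$ rounds for $1/\Delta\le\delta\le1/2$. They point out that $O(\log\Delta/\log\log\Delta)$ rounds thus give failure probability $2^{-\log^{1-\gamma}\Delta}$ for any constant $\gamma>0$, whereas an MIS algorithm would need $2^{-\Theta(\log\Delta)}$, and they ask whether MIS can be solved equally fast.

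Two points of this trade-off were known to be optimal. For constant $\delta$, this follows from the bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW16}. For $\delta=\Delta^{-\Theta(1)}$, it follows from the work of Khoury and Schild~\cite{KS25a}, which answered the question about MIS in the negative for classical algorithms. Together, their two arguments give $\Omega(\log\Delta/\log\log\Delta+\log(1/\delta))$. This leaves open whether the cost of large degrees and the cost of a small failure probability simply add up.

We show that they do not. Every algorithm needs $\Omega(\log\Delta/\log(2L))$ rounds, for all $1/\Delta\le\delta\le1/2$ (Theorem~\ref{thm:lower}). For example, at $\log(1/\delta)=\log\Delta/\log\log\Delta$ both earlier arguments give $\log\Delta/\log\log\Delta$, while the true complexity is $\log\Delta/\log\log\log\Delta$. As in~\cite{KMW16,KS25a}, a lower bound of $T$ rounds uses graphs with $\Delta^{O(T)}$ nodes.

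\paragraph{Quantum algorithms and vertex cover.}
The proof of~\cite{KS25a} uses round elimination, which relies on classical independent randomness. Our proof only uses the fact that the joint output of a set of nodes does not depend on distant parts of the graph. We therefore obtain an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ lower bound for MIS and maximal matching in the quantum \LOCAL{} model, even with shared entanglement (Theorem~\ref{thm:maximal}). Both problems have classical algorithms with $O(\log\Delta)+\poly(\log\log n)$ rounds~\cite{BEPS16,Gha16,RG20}. So quantum communication saves at most a constant factor when $(\log\log n)^{C}\le\log\Delta\le\sqrt{\log n}$, for a suitable constant $C$.

The trade-off lower bound also applies to $(2+\delta)$-approximate vertex cover. There it matches, up to a constant factor, the $O(\log\Delta/\log K+K\log(1/\delta))$-round algorithm of Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19}.

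\paragraph{Method outline.}
We build two graphs, $A$ and $B$, that look the same up to distance $k$. The graph $B$ is bipartite and its sides have different sizes, so every matching misses many nodes. The graph $A$ has no large independent set, so every large set of unmatched nodes spans many edges. A fast algorithm leaves about the same number of nodes unmatched in both graphs, and hence fails on $A$.

The difficulty is to hide a large imbalance for many rounds using small degrees. Each node has a type $c\in\{0,1\}^k$, in which every bit is $K$ times more likely to be $0$ than $1$. An edge of $B$ flips one bit, so the two sides are the types of even and odd parity. Their sizes differ by a fraction
\[
\beta=\Big(\frac{K-1}{K+1}\Big)^{k}=e^{-\Theta(k/K)}
\]
of the nodes. For $i<k$, a node has edges that flip bit $i$ only if its bit $i+1$ is $0$. The degrees are chosen so that this is the only way to learn bit $i+1$, and the bits are therefore discovered one per round. In $A$, the edges that would flip the last bit instead join random nodes of the same type. The maximum degree is $K^k\poly(1/\beta)$, and some edge survives with probability about $\beta^2$. Taking $K=\Theta(k)$ gives the bound of~\cite{KMW16}, and taking $K=3$ gives the bound of~\cite{KS25a}.

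\subsection{Our Results, Part II: The Leading Constant}

\paragraph{An algorithm that matches the lower bound.}
We give a \CONGEST{} algorithm for both problems whose running time is within a factor $1+o(1)$ of our lower bound when $\delta=\Delta^{-o(1)}$ and $\delta\le1/2$. In this range the local complexity is therefore
\[
(1+o(1))\,\frac{\log\Delta}{\log\big(\log\Delta/\log(1/\delta)\big)}
\]
in \CONGEST{}, in \LOCAL{} and in quantum \LOCAL{} (Theorem~\ref{thm:main}). In particular, for fixed $0<\gamma\le1$, the failure probability $2^{-\log^{1-\gamma}\Delta}$ discussed in~\cite{BCGS17} costs $(1/\gamma+o(1))\log\Delta/\log\log\Delta$ rounds.

\paragraph{Method outline.}
In~\cite{Gha16,BCGS17}, nodes both raise and lower their marking probabilities, and the analysis loses a constant factor to the cancellations. Our nodes only raise their probabilities. A node may then become surrounded by neighbors that raise theirs later. To protect it, each increase carries a time stamp, and conflicts are won by the earlier stamp.

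\subsection{Related Work}

MIS and maximal matching can be solved in $O(\log n)$ randomized rounds~\cite{Lub86,ABI86,II86}. The lower bound of~\cite{KMW16} is $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$. It has a simplified proof~\cite{CL21} and holds for non-signaling algorithms~\cite{BCC25}. To our knowledge, it is the best published bound in terms of $\Delta$ for bounded-error quantum algorithms. The bound of~\cite{KS25a} was simplified and extended to other problems in~\cite{BCdO26,BdO26}, again by round elimination. Balliu et al.~\cite{BBH19} prove an $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$ bound, which concerns failure probabilities far below our range.

For MIS, Khoury and Schild~\cite{KS26} prove an $\Omega(\log n/\log\log n)$ classical lower bound on graphs of degree $n^{\Omega(1)}$, and ask about the quantum complexity. They also give an $o(\log\Delta)+\poly(\log\log n)$ algorithm for graphs of girth at least $7$~\cite{KS25b}. Our hard instances for independent sets are line graphs. For nearly-maximal matching, Davies-Peck~\cite{Dav26} reaches failure probability $2^{-\Omega(\log^{1-\gamma}n)}$ in $O(\log n/\log^2\log n)$ \LOCAL{} rounds. Some requirement that $n$ be large in terms of $\Delta$ is thus necessary in our lower bound.

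Our construction draws on several earlier ideas. Classes of geometrically decreasing size, joined by biregular graphs, come from~\cite{KMW16}. Repeatedly turning the edges inside a class into edges between two similar instances is the unfolding and mixing argument of G\"o\"os, Hirvonen and Suomela~\cite{GHS14}. Our types arise from a non-adaptive version of it, in which the two instances have different sizes. Comparing with a locally tree-like graph that has no large independent set goes back to Linial~\cite{Lin92}, and Coiteux-Roy et al.~\cite{CdG24} apply arguments of this kind to quantum algorithms. The rule by which one bit enables the flipping of its neighbor is that of the East model in statistical physics~\cite{JE91}.

On the algorithmic side, balancing a factor-$K$ drop in degree against progress at rate $1/K$ is due to Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17}. An appendix of~\cite{BCGS17} gives $O(\log\Delta/\log K+K\log(1/\delta))$ rounds for bipartite matching. A matching algorithm whose probabilities never decrease is described in~\cite[Algorithm~1]{Dav26}. The time stamps let us use such a rule for independent sets in general graphs.

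\section{The Lower Bound}
\label{sec:lower}

Subsection~\ref{sec:model} defines the algorithms to which the bound applies. Subsections~\ref{sec:graphs} and~\ref{sec:indist} construct the two graphs and show that they cannot be told apart. Subsection~\ref{sec:conseq} chooses the parameters.

\subsection{Local algorithms}
\label{sec:model}

Graphs are simple and have node set $[n]$, where the name of a node is its identifier. The \emph{$T$-view} of a set $S\subseteq[n]$ is the set of edges with an endpoint at distance at most $T$ from $S$.

\begin{definition}
An algorithm for $n$-node graphs of maximum degree at most $\Delta$ assigns to each such graph a joint distribution of outputs, one for each node. It is \emph{$T$-local} if, for every $S\subseteq[n]$, the joint distribution of the outputs on $S$ is the same in any two graphs in which $S$ has the same $T$-view.
\end{definition}

This is the non-signaling condition of~\cite{GKM09,AF14}. Every $T$-round \LOCAL{} algorithm is $T$-local when ports are numbered in order of identifiers. The same is true with shared randomness, quantum messages and shared entanglement~\cite{GKM09}. The algorithm may depend on $n$ and $\Delta$. In a matching algorithm, each node outputs its partner or declares itself unmatched. We use two routine reductions (see Appendix~\ref{app:proofs}).

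\begin{lemma}
\label{lem:reductions}
(i) Every $T$-local algorithm can be turned into a $(T+1)$-local algorithm that always outputs an independent set, without changing outputs that already are independent sets. The same holds for matchings and for vertex covers.

(ii) Let $n'\ge n^2$. A $T$-local algorithm that always outputs an independent set on $n'$-node graphs of maximum degree at most $2\Delta$, when run on the line graph padded with isolated nodes, is a $(T+1)$-local algorithm that always outputs a matching on $n$-node graphs of maximum degree at most $\Delta$.
\end{lemma}

In (ii), an edge survives exactly when its node in the line graph survives. In particular, a maximal independent set gives a maximal matching.

\subsection{The two graphs}
\label{sec:graphs}

Fix integers $K\ge2$, $k\ge2$ and $q$, and set
\begin{equation}
\label{eq:params}
\beta=\Big(\frac{K-1}{K+1}\Big)^k,\qquad \Delta_0=2q^2K^k,\qquad\text{where we require } q\ge\frac{20}{\beta^2}.
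\end{equation}
Let $N=\Delta_0^{2k+8}$ and $n_0=N(K+1)^k$. Since $(K+1)^k\le K^{2k}$, we have $n_0\le\Delta_0^{2k+10}$. Fix any $n\ge\Delta_0^{2k+10}$.

\paragraph{Types and degrees.}
A \emph{type} is a string $c\in\{0,1\}^k$. Let $z_i(c)$ be the number of zeros among its first $i$ bits, and let $c^{(i)}$ be $c$ with bit $i$ flipped. The \emph{class} $V_c$ consists of $NK^{z_k(c)}$ nodes of type $c$, so there are $n_0$ nodes in total. For $1\le i\le k$ define
\[
r_i(c)=2q^2K^{k-z_i(c)},\qquad r_{k+1}(c)=0,\qquad d_i(c)=r_i(c)-r_{i+1}(c).
\]
A node of type $c$ will have $d_i(c)$ edges of \emph{level} $i$. It thus has $r_i(c)$ edges of level at least $i$, and its degree is $r_1(c)\le\Delta_0$. For $i<k$,
\begin{equation}
\label{eq:degrees}
d_i(c)=\begin{cases}(1-1/K)\,r_i(c)&\text{if }c_{i+1}=0,\\ 0&\text{if }c_{i+1}=1.\end{cases}
\end{equation}
Changing bit $i$ from $0$ to $1$ divides the class size by $K$, multiplies $r_i$ by $K$, and does not affect the other bits. By~\eqref{eq:degrees}, and since $d_k=r_k$, we get
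\begin{equation}
\label{eq:balance}
|V_c|\,d_i(c)=|V_{c^{(i)}}|\,d_i(c^{(i)})\qquad\text{for all $c$ and all $1\le i\le k$.}
\end{equation}

\paragraph{The random graph $B$.}
For every level $i$ and every unordered pair $\{c,c^{(i)}\}$, give each node of $V_c$ exactly $d_i(c)$ half-edges, and each node of $V_{c^{(i)}}$ exactly $d_i(c^{(i)})$ half-edges. By~\eqref{eq:balance} the two sets of half-edges have equal size. Join them by a uniformly random bijection.

\paragraph{The random graph $A$.}
Levels $1,\dots,k-1$ are generated as in $B$. For level $k$, choose $d_k(c)/2\ge q^2$ uniformly random permutations of each class $V_c$. For each such permutation $\pi$ and each $v\in V_c$, join $v$ to $\pi(v)$. We regard $\pi$ as a bijection between outgoing and incoming half-edges, with one of each at every node of $V_c$.

\medskip
All these choices are independent. In both cases we obtain the input graph from the multigraph as follows. We delete loops, merge parallel edges, name the nodes by a uniformly random bijection to $[n_0]$, and add the isolated nodes $n_0+1,\dots,n$. The \emph{density} of a set $U\subseteq[n]$ is $\mu(U)=|U\cap[n_0]|/n_0$.

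\begin{observation}
\label{obs:B}
Every matching of $B$ leaves a set of density at least $\beta$ unmatched, and $B$ has a vertex cover of size $(1-\beta)n_0/2$.
\end{observation}
\begin{proof}
Every edge joins a type with an even number of ones to a type with an odd number of ones. The even side exceeds the odd side by $\sum_c(-1)^{k-z_k(c)}NK^{z_k(c)}=N(K-1)^k=\beta n_0$ nodes. The odd side is a vertex cover.
\end{proof}

\subsection{Indistinguishability}
\label{sec:indist}

Let $\tau_B(c)$ be the following rooted tree of depth $k$. The root has type $c$. A node of type $a$ and depth less than $k$ has $d_i(a)$ neighbors of type $a^{(i)}$ for each $i$, counting its parent. Define $\tau_A(c)$ in the same way, except that the $d_k(a)$ neighbors of level $k$ have type $a$. These trees are well defined because, by~\eqref{eq:balance}, $d_i(a)>0$ exactly when $d_i(a^{(i)})>0$. The next lemma is the heart of the proof.

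\begin{lemma}
\label{lem:trees}
For every type $c$, the trees $\tau_A(c)$ and $\tau_B(c)$ are isomorphic as rooted trees without types.
\end{lemma}
\begin{proof}
We pair the nodes of the two trees from the root down. We maintain that the types of paired nodes at depth $j$ agree on their first $k-j$ bits. This holds for the roots.

Let $x$ and $y$ be paired at depth $j<k$, let $a$ be the type of $x$, and put $t=k-j$. Group the neighbors of $x$ by the first $t-1$ bits of their types. For each $i\le t-1$ there is a group of size $d_i(a)$, whose prefix is that of $a$ with bit $i$ flipped. The remaining $r_t(a)$ neighbors have the same prefix as $a$. This description is valid in both trees, since edges of level $k$ never change the first $t-1$ bits.

The numbers $d_1(a),\dots,d_{t-1}(a)$ and $r_t(a)$ depend only on the first $t$ bits of $a$. Hence $x$ and $y$ have equally many neighbors with each prefix. If $j>0$, their parents are paired and so have the same prefix. After removing the parents, we can therefore pair the children of $x$ with the children of $y$ so that paired types agree on $t-1$ bits.
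\end{proof}

To \emph{explore} a multigraph from a list of roots, we perform a breadth-first search that reveals the other end of every half-edge at a node of depth less than $k$. A \emph{collision} occurs if two roots coincide, or if a newly revealed edge leads to a node that was already seen. A node is \emph{clean} if the exploration from it alone has no collision. The $(k-1)$-view of a clean node of type $c$ is a copy of $\tau_A(c)$ or $\tau_B(c)$.

The classes are so large that collisions are rare. Together with Lemma~\ref{lem:trees}, this gives the first lemma below. The second follows from a union bound over all subsets of each class. Both are proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:transfer}
Consider a $(k-1)$-local algorithm in which the output of each node determines whether it belongs to a set $U$. For every real $\theta$,
\[
\Pr_A[\mu(U)\ge\theta-2/q]\ \ge\ \Pr_B[\mu(U)\ge\theta]-2/q,
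\]
where the probabilities are over both the graph and the algorithm.
\end{lemma}

A \emph{random pair} of $A$ is $(v,\pi(v))$, where $v$ is uniform in $[n_0]$ and $\pi$ is uniform among the permutations chosen for the class of $v$. If $v$ is clean, then $\{v,\pi(v)\}$ is an edge. We call an outcome of $A$ \emph{good} if every $U\subseteq[n]$ satisfies
\begin{equation}
\label{eq:good}
\Pr_{v,\pi}\big[v\text{ is clean},\ v\in U,\ \pi(v)\in U\big]\ \ge\ \mu(U)^2-2/q .
\end{equation}

\begin{lemma}
\label{lem:good}
The graph $A$ is good with probability at least $1-1/q$.
\end{lemma}

All of our lower bounds are derived from the following theorem.

\begin{theorem}
\label{thm:core}
Let $K,k\ge2$ and $q,\beta,\Delta_0$ be as in~\eqref{eq:params}, and let $n\ge\Delta_0^{2k+10}$. Consider a $(k-2)$-local algorithm for $n$-node graphs of maximum degree at most $\Delta_0$.
\begin{enumerate}
\item[(a)] If it always outputs a matching, then in some tree some edge survives with probability at least $\beta^2-9/q$.
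\item[(b)] If it always outputs a matching, then in some graph the matching is maximal with probability at most $3/q$.
\item[(c)] If it always outputs a vertex cover, then in some bipartite graph the cover is a $(2+\beta)$-approximation with probability at most $3/q$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), let $U$ be the set of unmatched nodes. On $B$ we always have $\mu(U)\ge\beta$, by Observation~\ref{obs:B}. By Lemmas~\ref{lem:transfer} and~\ref{lem:good}, with probability at least $1-3/q$ the graph $A$ is good and $\mu(U)\ge\beta-2/q>0$. On this event, the probability in~\eqref{eq:good} is at least
\[
(\beta-2/q)^2-2/q\ \ge\ \beta^2-6/q\ >\ 0 .
\]
So $U$ spans an edge and the matching is not maximal. Averaging over $A$ proves (b).

The same bound shows that, over $A$, the random pair and the algorithm, the probability that $v$ is clean and $e=\{v,\pi(v)\}$ survives is at least $(1-3/q)(\beta^2-6/q)\ge\beta^2-9/q>0$. Fix an outcome of $A$, a clean node $v$ and an edge $e$ at $v$ that survives with at least this probability. The $(k-2)$-view of $e$ is a connected part of the $(k-1)$-view of $v$, and so it is a tree. It has a leaf at distance $k-1$ from $e$, because all inner nodes of the trees $\tau_A(c)$ have degree at least $2$. Attach all the other nodes of $[n]$ to this leaf as a path. The result is an $n$-node tree of maximum degree at most $\Delta_0$ in which $e$ has the same view, and hence the same survival probability. This proves (a).

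For (c), let $U$ be the complement of the cover. It is independent, so $\mu(U)^2\le2/q$ whenever $A$ is good. Since $(\beta/2-2/q)^2\ge\beta^2/4-2/q>2/q$, we get $\Pr_A[\mu(U)\ge\beta/2-2/q]\le1/q$. Lemma~\ref{lem:transfer} then gives $\Pr_B[\mu(U)\ge\beta/2]\le3/q$. By Observation~\ref{obs:B}, a $(2+\beta)$-approximation on $B$ has at most $(2+\beta)(1-\beta)n_0/2\le(1-\beta/2)n_0$ nodes, and so it has $\mu(U)\ge\beta/2$. Averaging over $B$ proves (c).
\end{proof}

\subsection{Choosing the parameters}
\label{sec:conseq}

Taking $K$ proportional to $L$ gives the trade-off.

\begin{theorem}
\label{thm:lower}
Let $1/\Delta\le\delta\le1/2$ and $n\ge\Delta^{20+4\log\Delta/\log(8L)}$. Suppose that, on all $n$-node graphs of maximum degree at most $\Delta$, a $T$-local algorithm computes a $\delta$-nearly-maximal independent set, or a $\delta$-nearly-maximal matching, or with probability at least $1/2$ a $(2+\delta)$-approximate vertex cover. Then
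\[
T\ \ge\ \frac{\ln\Delta-2\ln(1/\delta)-9}{\ln(8L+2)}-3 .
\]
For matchings, this holds even if the bound on the survival probability is required only on trees.
\end{theorem}
\begin{proof}
Assume that the right-hand side is positive, and set
\[
K=\lceil8L\rceil+1,\qquad k=\Big\lfloor\frac{\ln\Delta-2\ln(1/\delta)-9}{\ln K}\Big\rfloor,\qquad q=\lceil40/\delta\rceil .
\]
Then $k\ge3$, and it suffices to show that $T\ge k-2$. Since $k\le\ln\Delta$,
\[
\ln(1/\beta^2)=2k\ln\Big(1+\frac2{K-1}\Big)\le\frac{4\ln\Delta}{8L}=\frac12\ln(1/\delta).
\]
Hence $\beta^2\ge\sqrt\delta\ge\sqrt2\,\delta$. This implies $q\ge20/\beta^2$, $\beta\ge\delta$ and $\beta^2-9/q>\delta$. Also, $q\le41/\delta$ gives $2\Delta_0\le4\cdot41^2K^k/\delta^2\le e^9K^k/\delta^2\le\Delta$. As $k\le\log\Delta/\log(8L)$, we have $n\ge(\Delta_0^{2k+10})^2$.

Suppose that $T\le k-3$. For matchings this contradicts Theorem~\ref{thm:core}(a). For independent sets it contradicts the same statement after applying Lemma~\ref{lem:reductions}(ii). For vertex covers, apply Lemma~\ref{lem:reductions}(i) and Theorem~\ref{thm:core}(c), noting that $3/q<1/2$.
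\end{proof}

Taking $K$ constant gives the bound for the maximal problems.

\begin{theorem}
\label{thm:maximal}
Let $k=\lfloor\frac1{10}\min\{\log\Delta,\sqrt{\log n}\}\rfloor$, and assume $k\ge4$. For every $(k-4)$-local algorithm, there is an $n$-node graph of maximum degree at most $\Delta$ on which it outputs an MIS with probability at most $4^{-k}$. The same holds for maximal matching.
\end{theorem}
\begin{proof}
Take $K=3$, so that $\beta=2^{-k}$, and take $q=20\cdot4^k$. Then $2\Delta_0=1600\cdot48^k\le2^{10k}\le\Delta$, and $(\Delta_0^{2k+10})^2\le2^{10k(4k+20)}\le2^{90k^2}\le n$. Apply Lemma~\ref{lem:reductions}(i), and for MIS also Lemma~\ref{lem:reductions}(ii). We obtain a $(k-2)$-local algorithm that always outputs a matching, and this matching is maximal whenever the original algorithm succeeds. By Theorem~\ref{thm:core}(b), on some graph this has probability at most $3/q\le4^{-k}$.
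\end{proof}

\section{An Algorithm with the Optimal Leading Constant}
\label{sec:upper}

We first present the algorithm for a general parameter $K$, and then compare it with Theorem~\ref{thm:lower}. The nodes know $\Delta$ and $\delta$.

\subsection{Nearly-maximal independent sets via time stamps}

Let $K\ge2$ be an integer, and put
\[
h=\lceil\log_K(2\Delta)\rceil,\qquad J=\lceil8K\ln(1/\delta)\rceil,\qquad m=\big\lceil\sqrt{h/J}\,\big\rceil .
\]
We write $N[v]$ for the set consisting of $v$ and its neighbors. The analysis only uses $|N[v]|\le2\Delta$, so it also covers the line graph of the network.

\paragraph{Overview of the algorithm.}
Algorithm~\ref{alg:main} in Appendix~\ref{app:omitted} contains the pseudocode. All nodes start out \emph{active}. Each node $v$ has a weight $p(v)$, initially $K^{-h}/4$. The \emph{load} of $v$ is the total weight of the active nodes in $N[v]$. The weight of a node is divided into \emph{shares}, each with a time stamp. The initial weight is one share with stamp $0$. There are $\lfloor h/m\rfloor+J$ phases, each consisting of $m$ raising rounds followed by one trial. We number the raising rounds $1,2,\dots$ across all phases.

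In \emph{raising round} $t$, every active node whose load is at most $1/(4K)$ multiplies its weight by $K$. The added weight becomes a new share with stamp $t$.

In a \emph{trial}, every active node independently draws at most one of its shares, each with probability equal to its size. A node joins the independent set if it drew a share and no active neighbor drew a share with a smaller or equal stamp. The nodes that join, and their neighbors, become inactive.

A node raises its weight only when the weight is at most $1/(4K)$. So weights never exceed $1/4$, the draws are well defined, and each node raises its weight at most $h$ times. Two neighbors cannot join in the same trial, so the output is always independent.

\begin{lemma}
\label{lem:stamps}
If an active node $u$ has a share with stamp $t$, then the shares with stamp at most $t$ held by active nodes of $N[u]$ have total size at most $1/4$.
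\end{lemma}
\begin{proof}
For $t=0$, the total is at most $2\Delta K^{-h}/4\le1/4$. For $t\ge1$, the load of $u$ was at most $1/(4K)$ before round $t$, and hence at most $1/4$ just after it. Shares created later have larger stamps, and inactive nodes never become active again.
\end{proof}

\begin{lemma}
\label{lem:trial}
If an active node $v$ has load more than $1/(4K)$ at the start of a trial, then it becomes inactive in this trial with probability at least $1/(8K)$.
\end{lemma}
\begin{proof}
Choose a set $X$ of shares held by active nodes of $N[v]$, with total size between $1/(4K)$ and $1/4$. If one of these shares has size at least $1/(4K)$, take it alone. Otherwise add shares until the total reaches $1/(4K)$, at which point it is at most $1/(2K)\le1/4$.

Consider a share $x\in X$ with owner $u$ and stamp $t$. Let $E_x$ be the event that $u$ draws $x$, no other node draws a share of $X$, and no active neighbor of $u$ draws a share with stamp at most $t$. The last two conditions are independent of the draw of $u$. Each fails with probability at most $1/4$, by the choice of $X$ and by Lemma~\ref{lem:stamps}. So $\Pr[E_x]$ is at least half the size of $x$. The events $E_x$ are disjoint, and in each of them a node of $N[v]$ joins the independent set.
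\end{proof}

\begin{theorem}
\label{thm:upper}
For every integer $K\ge2$ and every $0<\delta<1$, a $\delta$-nearly-maximal independent set and a $\delta$-nearly-maximal matching can each be computed in at most
\[
h+4\sqrt{hJ}+4J
\]
rounds, where $h=\lceil\log_K(2\Delta)\rceil$ and $J=\lceil8K\ln(1/\delta)\rceil$. Apart from one exchange of identifiers, messages have $O(\log(\Delta KJ))$ bits.
\end{theorem}
\begin{proof}
Call a phase \emph{stalled} for an active node $v$ if $v$ does not raise its weight in one of its raising rounds. Loads do not decrease between trials, so the load of $v$ exceeds $1/(4K)$ at the trial of a stalled phase. At most $\lfloor h/m\rfloor$ phases in which $v$ is active are not stalled. Hence a surviving node stays active through at least $J$ stalled phases. Whether a phase is stalled is determined before its trial. By Lemma~\ref{lem:trial}, $v$ survives with probability at most $(1-1/(8K))^J\le\delta$.

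For independent sets, a raising round takes one round of communication, in which active nodes send their weights. A trial takes two rounds, one to send the drawn stamps and one to announce joining.

For matchings we run the algorithm on the line graph by local aggregation, as in~\cite{BCGS17}. Both endpoints store the state of an edge. In a raising round, each node sends the total weight of its active edges. The load of an edge is the sum of the two totals minus its own weight, so one round suffices. A trial takes three rounds. First, the endpoint with the smaller identifier makes the draw and reports it. Next, each node tells each neighbor whether their common edge has the unique smallest stamp among its drawn edges. Finally, matched nodes announce themselves. Identifiers are exchanged during the first raising round.

In both cases the number of rounds is at most
\[
(m+3)(h/m+J)=h+3h/m+(m+3)J\le h+4\sqrt{hJ}+4J .
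\]
Weights and their totals are multiples of $K^{-h}/4$ by integers of size at most $\Delta K^h\le2\Delta^2K$. Stamps are at most the number of rounds. This gives the bound on the message size.
\end{proof}

\subsection{The tight bounds}

Let $T(\Delta,\delta)$ be the least $T$ such that, for every $n\ge\Delta$, some $T$-round algorithm computes a $\delta$-nearly-maximal independent set on all $n$-node graphs of maximum degree at most $\Delta$.

\begin{theorem}
\label{thm:main}
For all sufficiently large $\Delta$ and all $1/\Delta\le\delta\le1/2$,
\[
T(\Delta,\delta)=\Theta\Big(\frac{\log\Delta}{\log(2L)}\Big),\qquad\text{and}\qquad T(\Delta,\delta)=(1+o(1))\frac{\log\Delta}{\log L}\quad\text{as }L\to\infty .
\]
This holds in each of the randomized \CONGEST{}, randomized \LOCAL{}, quantum \LOCAL{} and non-signaling models. The same bounds hold for $\delta$-nearly-maximal matching.
\end{theorem}
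\begin{proof}
We have $1\le L\le\log\Delta$. So $\log\Delta/\log(2L)$ tends to infinity with $\Delta$, and additive constants can be ignored.

Theorem~\ref{thm:lower} gives $T(\Delta,\delta)\ge(1-2/L)\ln\Delta/\ln(8L+2)-O(1)$. For $L\ge4$ this is $\Omega(\log\Delta/\log(2L))$, and as $L\to\infty$ it is $(1-o(1))\log\Delta/\log L$. For $L<4$ we use $T(\Delta,\delta)\ge T(\Delta,\Delta^{-1/4})=\Omega(\log\Delta)$.

For the upper bound, apply Theorem~\ref{thm:upper} with $K=\max\{2,\lceil L/\log^2(2L)\rceil\}=\Theta(L/\log^2(2L))$. Then
\[
h=O\Big(\frac{\log\Delta}{\log(2L)}\Big),\qquad J=O\Big(\frac{\log\Delta}{\log^2(2L)}\Big),
\]
and messages have $O(\log n)$ bits. As $L\to\infty$, we have $\log K=(1-o(1))\log L$. Hence $h=(1+o(1))\log\Delta/\log L$ and $J=o(h)$.
\end{proof}

\section{Discussion}

The factor $\log\log\Delta$ between approximate and maximal solutions is paid gradually as $\delta$ decreases, at the rate given by Theorem~\ref{thm:main}, and quantum communication does not change this rate. Three questions lie outside our results.

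First, for $\delta=\Delta^{-\Theta(1)}$ we determine the complexity only up to a constant factor. Second, our lower bound concerns the guarantee for each individual node, as defined in~\cite{Gha16,BCGS17}. The edges of level $k$ are a small fraction of all edges. So the proof does not give the same trade-off for algorithms that only bound the expected fraction of undominated nodes.

Third, our graphs are locally tree-like, which limits the method to $O(\sqrt{\log n})$ rounds. For constant-factor approximation of maximum matching, the gap in terms of $n$ between the lower bound of~\cite{KMW16} and the algorithm of~\cite{Dav26} is not affected by our results.

\begin{thebibliography}{BCGS17}
\small

\bibitem[ABI86]{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7(4), 1986.

\bibitem[AF14]{AF14} H.~Arfaoui and P.~Fraigniaud. What can be computed without communications? \emph{SIGACT News}, 45(3), 2014.

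\bibitem[BBH$^+$19]{BBH19} A.~Balliu, S.~Brandt, J.~Hirvonen, D.~Olivetti, M.~Rabie, and J.~Suomela. Lower bounds for maximal matchings and maximal independent sets. In \emph{FOCS}, 2019.

\bibitem[BCC$^+$25]{BCC25} A.~Balliu, C.~Coupette, A.~Cruciani, F.~d'Amore, M.~Equi, H.~Lievonen, A.~Modanese, D.~Olivetti, and J.~Suomela. New limits on distributed quantum advantage: Dequantizing linear programs. In \emph{DISC}, 2025.

\bibitem[BCdO26]{BCdO26} A.~Balliu, F.~Casagrande, F.~d'Amore, and D.~Olivetti. New hardness results for the LOCAL model via a simple self-reduction. In \emph{PODC}, 2026.

\bibitem[BCGS17]{BCGS17} R.~Bar-Yehuda, K.~Censor-Hillel, M.~Ghaffari, and G.~Schwartzman. Distributed approximation of maximum independent set and maximum matching. In \emph{PODC}, 2017. arXiv:1708.00276.

\bibitem[BCS17]{BCS17} R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman. A distributed $(2+\eps)$-approximation for vertex cover in $O(\log\Delta/\eps\log\log\Delta)$ rounds. \emph{J. ACM}, 64(3), 2017.

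\bibitem[BdO26]{BdO26} A.~Balliu, F.~d'Amore, and D.~Olivetti. Distributed lower bounds via automatic self-reduction. arXiv:2609.34753, 2026.

\bibitem[BEKS19]{BEKS19} R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman. Optimal distributed covering algorithms. In \emph{DISC}, 2019.

\bibitem[BEPS16]{BEPS16} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

\bibitem[CdG$^+$24]{CdG24} X.~Coiteux-Roy, F.~d'Amore, R.~Gajjala, F.~Kuhn, F.~Le~Gall, H.~Lievonen, A.~Modanese, M.-O.~Renou, G.~Schmid, and J.~Suomela. No distributed quantum advantage for approximate graph coloring. In \emph{STOC}, 2024.

\bibitem[CL21]{CL21} C.~Coupette and C.~Lenzen. A breezing proof of the KMW bound. In \emph{SOSA}, 2021.

\bibitem[Dav26]{Dav26} P.~Davies-Peck. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264, 2026.

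\bibitem[Gha16]{Gha16} M.~Ghaffari. An improved distributed algorithm for maximal independent set. In \emph{SODA}, 2016.

\bibitem[GHS14]{GHS14} M.~G\"o\"os, J.~Hirvonen, and J.~Suomela. Linear-in-$\Delta$ lower bounds in the LOCAL model. In \emph{PODC}, 2014.

\bibitem[GKM09]{GKM09} C.~Gavoille, A.~Kosowski, and M.~Markiewicz. What can be observed locally? Round-based models for quantum distributed computing. In \emph{DISC}, 2009.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301), 1963.

\bibitem[II86]{II86} A.~Israeli and A.~Itai. A fast and simple randomized parallel algorithm for maximal matching. \emph{Inf. Process. Lett.}, 22(2), 1986.

\bibitem[JE91]{JE91} J.~J\"ackle and S.~Eisinger. A hierarchically constrained kinetic Ising model. \emph{Z. Phys. B}, 84, 1991.

\bibitem[KMW16]{KMW16} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{J. ACM}, 63(2), 2016.

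\bibitem[KS25a]{KS25a} S.~Khoury and A.~Schild. Round elimination via self-reduction: Closing gaps for distributed maximal matching. In \emph{FOCS}, 2025.

\bibitem[KS25b]{KS25b} S.~Khoury and A.~Schild. Breaking barriers for distributed MIS by faster degree reduction. arXiv:2505.15652, 2025.

\bibitem[KS26]{KS26} S.~Khoury and A.~Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215, 2026.

\bibitem[Lin92]{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem[Lub86]{Lub86} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem[RG20]{RG20} V.~Rozho\v{n} and M.~Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. In \emph{STOC}, 2020.

\end{thebibliography}

\appendix
\newpage
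\section{Omitted Pseudocode and Proofs}
\label{app:omitted}

Algorithm~\ref{alg:main} spells out the procedure of Section~\ref{sec:upper}. A node that has returned is inactive and sends no messages.

\begin{algorithm}[htbp]
\caption{A $\delta$-nearly-maximal independent set, code for node $v$}
\label{alg:main}
\DontPrintSemicolon
$p\gets K^{-h}/4$; $t\gets0$; create a share of size $p$ with stamp $0$\;
\For{$\lfloor h/m\rfloor+J$ phases}{
  \For{$m$ rounds}{
    $t\gets t+1$; send $p$ to all neighbors\;
    \If{$p$ plus the sum of the received weights is at most $1/(4K)$}{
      create a share of size $(K-1)p$ with stamp $t$; $p\gets Kp$\;
    }
  }
  draw at most one share, each with probability equal to its size, and send its stamp\;
  \If{$v$ drew a share and all received stamps are larger than its stamp}{
    send \emph{joined} to all neighbors; \Return{\texttt{InIS}}\;
  }
  \If{a neighbor sent joined}{\Return{\texttt{NotInIS}}\;}
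}
\Return{\texttt{NotInIS}}\;
\end{algorithm}

\subsection{Proofs omitted from Section~\ref{sec:lower}}
\label{app:proofs}

\begin{lemma-repeat}{lem:reductions}
(i) Every $T$-local algorithm can be turned into a $(T+1)$-local algorithm that always outputs an independent set, without changing outputs that already are independent sets. The same holds for matchings and for vertex covers.

(ii) Let $n'\ge n^2$. A $T$-local algorithm that always outputs an independent set on $n'$-node graphs of maximum degree at most $2\Delta$, when run on the line graph padded with isolated nodes, is a $(T+1)$-local algorithm that always outputs a matching on $n$-node graphs of maximum degree at most $\Delta$.
\end{lemma-repeat}
\begin{proof}
(i) A node leaves the independent set if a neighbor is also in it. A node keeps its partner only if the partner is a neighbor that names it in return. A node enters the cover if one of its edges is uncovered. In each case, the new outputs on a set $S$ are determined by the edges at $S$ and the old outputs on the set $S^+$ of nodes within distance $1$ of $S$. The $T$-view of $S^+$ is the $(T+1)$-view of $S$.

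(ii) Fix an injection from the pairs of elements of $[n]$ to $[n']$, and use it to name the edges of the input graph $G$. Let $G'$ be the line graph of $G$, with all unused names in $[n']$ added as isolated nodes. The edges of $G$ that belong to an independent set of $G'$ form a matching. The outputs on $S$ are determined by the set $S'$ of edges at $S$ and by the outputs on $S'$ in $G'$.

A node of $G'$ within distance $T$ of $S'$ is an edge of $G$ with both endpoints within distance $T+1$ of $S$. This edge and all edges adjacent to it lie in the $(T+1)$-view of $S$. That view therefore determines both $S'$ and the $T$-view of $S'$ in $G'$.
\end{proof}

The remaining two proofs use a bound on collisions.

\begin{lemma}
\label{lem:collision}
In each of $A$ and $B$, an exploration from at most $q^3$ independent uniform roots in $[n_0]$ has a collision with probability at most $1/(2q^2)$.
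\end{lemma}
\begin{proof}
Since $\Delta_0\ge8q^2$, we have $q^3\le\Delta_0^2$. The exploration thus sees at most $R=2\Delta_0^{k+2}$ nodes and reveals at most $R$ edges. Two roots coincide with probability at most $R^2/N$.

Given the past, the partner of a half-edge is uniform among the unused half-edges on the other side of its bijection. This side has at least $N$ half-edges, and at most $R\le N/2$ of them are used. At most $R\Delta_0$ half-edges belong to nodes already seen. So each step causes a collision with probability at most $2R\Delta_0/N$. The total probability is at most
\[
\frac{3R^2\Delta_0}{N}=\frac{12}{\Delta_0^3}\le\frac1{2q^2}.\qedhere
\]
\end{proof}

\begin{lemma-repeat}{lem:transfer}
Consider a $(k-1)$-local algorithm in which the output of each node determines whether it belongs to a set $U$. For every real $\theta$, we have $\Pr_A[\mu(U)\ge\theta-2/q]\ge\Pr_B[\mu(U)\ge\theta]-2/q$.
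\end{lemma-repeat}
\begin{proof}
Choose $s=q^3$ independent uniform roots in $[n_0]$, independently of the graph and of the algorithm. Let $Y$ consist of the list of roots and their $(k-1)$-view.

We compare $Y$ with the following experiment. Choose $s$ independent types, where $c$ has probability $|V_c|/n_0$. Take disjoint copies of the corresponding trees $\tau_B(c)$, erase the types, and name the nodes by a uniformly random injection into $[n_0]$. By Lemma~\ref{lem:trees}, using $\tau_A$ instead gives the same distribution.

In either $A$ or $B$, we may choose the roots and explore first, and name the nodes afterwards. The types of the roots are distributed as in the experiment. If there is no collision, the view is the disjoint union of the corresponding trees, and its names form a uniformly random injection. So $Y$ can be coupled to agree with the experiment unless there is a collision. By Lemma~\ref{lem:collision}, the distributions of $Y$ under $A$ and $B$ have total variation distance at most $1/q^2$.

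Let $\hat\mu$ be the fraction of the $s$ roots that lie in $U$. Since the algorithm is $(k-1)$-local, the distribution of $\hat\mu$ given the graph and the roots depends only on $Y$. Hence the distributions of $\hat\mu$ under $A$ and $B$ are also within $1/q^2$ of each other. Given the graph and $U$, Chebyshev's inequality shows that $|\hat\mu-\mu(U)|>1/q$ has probability at most $q^2/(4s)=1/(4q)$. Therefore
\begin{align*}
\Pr_A[\mu(U)\ge\theta-2/q]&\ \ge\ \Pr_A[\hat\mu\ge\theta-1/q]-\frac1{4q}\\
&\ \ge\ \Pr_B[\hat\mu\ge\theta-1/q]-\frac1{4q}-\frac1{q^2}\ \ge\ \Pr_B[\mu(U)\ge\theta]-\frac2q .\qedhere
\end{align*}
\end{proof}

\begin{lemma-repeat}{lem:good}
The graph $A$ is good with probability at least $1-1/q$.
\end{lemma-repeat}
\begin{proof}
We use Hoeffding's bound for sampling without replacement~\cite[Theorem~4 and the proof of Theorem~2]{Hoe63}: if $X$ counts the marked items among $j$ items drawn without replacement, then $\E\,e^{\lambda(X-\E X)}\le e^{\lambda^2j/8}$ for all real $\lambda$.

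Fix a class $V_c$ of size $M\ge N$, with permutations $\pi_1,\dots,\pi_d$, where $d\ge q^2$. Fix $W\subseteq V_c$, and let $X_i=|\{v\in W:\pi_i(v)\in W\}|$. The variables $X_i$ are independent, have mean $|W|^2/M$, and satisfy the bound above with $j=|W|\le M$. The exponential Markov inequality with $\lambda=-4/q$ gives
\[
\Pr\Big[\frac1{dM}\sum_{i=1}^dX_i<\Big(\frac{|W|}{M}\Big)^2-\frac1q\Big]\ \le\ e^{-2dM/q^2}\ \le\ e^{-2M}.
\]
Take a union bound over the $2^M$ sets $W$ and then over the $2^k$ classes. With probability at least $1-2^ke^{-N}\ge1-1/(2q)$, none of these events occurs. In that case, convexity shows that every $U$ satisfies
\[
\Pr_{v,\pi}[v\in U,\ \pi(v)\in U]\ \ge\ \sum_c\frac{|V_c|}{n_0}\Big(\frac{|U\cap V_c|}{|V_c|}\Big)^2-\frac1q\ \ge\ \mu(U)^2-\frac1q .
\]
By Lemma~\ref{lem:collision} with a single root, the nodes that are not clean have expected density at most $1/(2q^2)$. By Markov's inequality, their density is at most $1/q$ with probability at least $1-1/(2q)$. When both events hold, \eqref{eq:good} follows.
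\end{proof}

\end{document}
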